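# Diffusion Generators Can Attack in Directions of Small Variance: Sharp Budgets for Generative Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

On Gaussian data, a linear generator moves each direction in proportion to its standard deviation, so generative adversarial examples barely touch directions of small variance. The diffusion generator and the optimal transport generator both equal this linear generator on Gaussian data. We ask whether they keep its property on strongly log-concave data. Suppose that the label is carried by a direction of standard deviation at most $\sigma$, and that the log-density has curvature at most $\beta$ along the directions of large variance. We determine, up to constants, the worst-case latent budget at which every classifier fails. 1. For the diffusion generator it is $\max\{\sigma,\beta^{-1/2}\}$. 2. For the optimal transport generator it is $\max\{\sqrt\sigma,\beta^{-1/2}\}$. A linear generator needs a budget of order $1$, and a regular attack needs order $\sigma$. A generative attack can therefore be as strong as a regular attack in the direction of smallest variance. This happens with an exact generator, in polynomial dimension, on data arbitrarily close to Gaussian.

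## 1 Introduction

Classifiers can be fooled by small perturbations of their input (Szegedy et al. (2013)). They can also be fooled by small perturbations of the latent code of a generative model (Stutz et al. (2019)). These are called **regular** and **generative** adversarial examples.

The paper *Disentangling Adversarial Robustness in Directions of the Data Manifold*, cited below as DAR, explains their difference through the covariance of the data. In a Gaussian mixture with a linear generator, it finds that regular attacks use directions of small variance and generative attacks use directions of large variance. This suggests that a feature of small variance is safe from generative attacks, provided that the generator fits the data well.

We test this for two canonical generators that fit the data exactly: the probability flow of a diffusion model, and the optimal transport map. Both extend the linear generator of DAR. Our question is: *how large a latent perturbation is needed to destroy a feature of standard deviation $\sigma$?*

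**Contributions:** We answer the question for strongly log-concave data, with matching bounds.

- If the curvature $\beta$ is bounded, the picture of DAR survives. Both generators move the directions of small variance by $O(\sigma\sqrt\beta)$ per unit of budget, in every dimension (Theorem 2).
- Both generators are nearly triangular. The directions of large variance are almost determined by their own latent coordinates (Theorem 3).
- If $\beta$ is large, this triangular structure exposes the directions of small variance. A perturbation of the *large-variance* latent coordinates can reduce every classifier almost to chance. The budget is $O(\sigma)$ for diffusion and $O(\sqrt\sigma)$ for optimal transport (Theorem 4).
- The bounds match for all $\sigma$ and $\beta$ (Corollary 5).

## 2 Related Work

**Generative adversarial examples** DAR and Xiao et al. (2022) solve latent space adversarial training for a linear generator. Attacks on the latent code of a diffusion model are used in practice (Chen et al. (2023)). The bounds that we know for all classifiers use Gaussian isoperimetry (Fawzi et al. (2018); Zhang et al. (2020)). They turn a clean error $\Phi(-m)$ on each class into a robust error $\Phi(\varepsilon-m)$, so they need a budget $\varepsilon\approx m$ to approach chance. Theorem 4 does so with a budget that tends to zero.

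**Lipschitz bounds for generators** On our data, the optimal transport generator is a contraction by Caffarelli (2000), and the diffusion generator by Kim and Milman (2012). Valdimarsson (2007), Chewi and Pooladian (2023) and Gozlan and Sylvestre (2025) give anisotropic bounds for optimal transport in the Loewner order. Recent extensions include Bidoia (2026), Gwóźdź (2026) and Stéphanovitch (2026). For the directions of small variance, the contraction and Loewner bounds give Lipschitz constants $1$ and $\sqrt\sigma$. We improve both to $O(\sigma\sqrt\beta)$ whenever that is smaller, and show that no further improvement in order is possible.

**Triangular structure** Carlier et al. (2010) show that optimal transport tends to a triangular map as the scales of the coordinates separate. Dieleman (2024) argues informally that diffusion generates the frequencies of an image in order. Theorem 3 gives a quantitative statement of this kind for the diffusion map.

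**Tools** Our hard distribution uses a smoothed version of the random polytope of Nazarov (2003). Its analysis follows the link between superconcentration and noise sensitivity (Chatterjee (2014)).

## 3 Problem Description

Let $\gamma$ be the standard Gaussian measure and $P$ a distribution on $\mathbb R^d$. A generator of $P$ is a map $G$ such that $G(z)\sim P$ for $z\sim\gamma$. Vector norms are Euclidean and matrix norms are operator norms.

**Optimal transport generator:** $G^{\rm ot}$ is the Brenier map, the generator that is the gradient of a convex function.

**Diffusion generator:** Let $p_s$ be the density of $P*\mathcal N(0,sI)$. The probability flow (Song et al. (2021)) is
$$\dot\xi_s=-\tfrac12\nabla\log p_s(\xi_s),\qquad s\ge0. \tag{1}$$
The encoder sends $\xi_0$ to $\lim_{s\to\infty}\xi_s/\sqrt s$, and $G^{\rm dif}$ is its inverse.

**Latent space adversarial training:** The label $y$ is uniform on $\{-1,1\}$, and the conditional generator is $G_y(z)=y(\mu+G(z))$. With the 0-1 loss, the best value that training can reach is
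$$\mathcal R(G,\varepsilon)=\inf_f\ \mathbb P\big(\exists\,\|\Delta z\|\le\varepsilon:\ f(G_y(z+\Delta z))\ne y\big),$$
where $f$ ranges over all Borel classifiers. The **critical budget** is
$$\varepsilon_*(G)=\inf\{\varepsilon:\mathcal R(G,\varepsilon)\ge 1/4\}.$$

## 4 Theoretical Analysis

This section states the results. The proofs are in Appendix A.

### 4.1 Theoretical Model Setup

**Data** Write $x=(x_1,x_2)\in\mathbb R^q\times\mathbb R^k$ for the directions of large and small variance. Split $z=(z_1,z_2)$ and $G=(G_1,G_2)$ in the same way; numerical subscripts on $G$ always denote blocks. For $0<\sigma\le1$, let $\Sigma=\mathrm{diag}(I_q,\sigma^2I_k)$.

For $1\le\beta\le\infty$, the class $\mathcal P(\sigma,\beta)$ consists of the centered densities $e^{-V}$, with any $q,k\ge1$, such that $V$ is smooth, $\nabla^2V$ is bounded, and
$$\nabla^2V\succeq\Sigma^{-1},\qquad \nabla^2_{11}V\preceq\beta I_q .$$
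It contains $\mathcal N(0,\Sigma)$. Every member has covariance at most $\Sigma$, by the Brascamp–Lieb inequality.

**Label** We take $\mu=m\sigma v$, where $m>0$ and $v$ is the last coordinate vector. Strong log-concavity gives
$$P(\langle v,x\rangle\le-r\sigma)\le e^{-r^2/2},\qquad r\ge0. \tag{2}$$
Hence $\mathrm{sgn}\langle v,x\rangle$ has clean error at most $e^{-m^2/2}$.

The first lemma collects known facts.

**Lemma 1** (The two generators). *For $P\in\mathcal P(\sigma,\infty)$, both $G^{\rm ot}$ and $G^{\rm dif}$ are bijective, $1$-Lipschitz generators of $P$. Translating $P$ translates them. The map $G^{\rm ot}$ is smooth, and $c_PI\preceq\nabla G^{\rm ot}\preceq\Sigma^{1/2}$ for some $c_P>0$. If $P=\mathcal N(0,\Sigma)$, both equal $z\mapsto\Sigma^{1/2}z$.*

### 4.2 Attack Direction Analysis

We first bound how far a latent perturbation can move the directions of small variance.

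**Theorem 2** (Directions of small variance). *For $P\in\mathcal P(\sigma,\beta)$,*
$$\mathrm{Lip}(G_2^{\rm dif})\le\min\{1,\ 6\sigma\sqrt\beta\},\qquad \mathrm{Lip}(G_2^{\rm ot})\le\min\{\sqrt\sigma,\ \sigma\sqrt{3\beta}\}.$$

The linear generator has Lipschitz constant $\sigma$ on this block. For bounded $\beta$, the nonlinear generators therefore behave like it, however small $\sigma$ is.

Next we consider the directions of large variance. Let $\bar P$ be the law of $x_1$, and let $\bar G$ be the generator of $\bar P$ of the same type as $G$.

**Theorem 3** (Directions of large variance). *For $P\in\mathcal P(\sigma,\infty)$,*
$$\|G_1^{\rm dif}(z)-\bar G^{\rm dif}(z_1)\|_{L^2(\gamma)}\le\sigma\sqrt k\,\Big(2+\tfrac12\log(1+\sigma^{-2})\Big),$$
$$\|G_1^{\rm ot}(z)-\bar G^{\rm ot}(z_1)\|_{L^2(\gamma)}\le\sqrt{2k\sigma}.$$

So $z_2$ has little effect on $x_1$. Any dependence between $x_1$ and $x_2$ above this resolution must be produced by letting $z_1$ act on $x_2$. The attack in the next subsection exploits this.

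### 4.3 Robust Risk Analysis

**Theorem 4** (Main result: attack in the direction of smallest variance). *For $m>0$ and $0<\delta\le1/4$, there are $c,C>0$ with the following property. For all $\sigma\in(0,1]$ and $t\ge C$, there is $P\in\mathcal P(\sigma,Ct^2)$ with $k=1$, $q\le Ct^6$ and*
$$\mathrm{TV}(P,\mathcal N(0,\Sigma))\le\delta,\qquad(1-\delta)\Sigma\preceq\mathrm{Cov}(P)\preceq\Sigma,$$
*such that*
$$\mathcal R(G^{\rm dif},C/t)\ge\tfrac12-\delta\quad\text{if } t\le c/\sigma,$$
$$\mathcal R(G^{\rm ot},C/t)\ge\tfrac12-\delta\quad\text{if } t\le c/\sqrt\sigma .$$
*The attack changes only $z_1$ and does not depend on the classifier.*

The distribution is a Gaussian reweighted by a convex function $a(x_1)$ that has gradient of order $t$ but fluctuations of order $1$. Usually $a$ is small and the data look Gaussian. On a rare set $a$ is large and $x_2$ is shifted by $-m\sigma$, which cancels the label. Most points lie within distance $O(1/t)$ of this rare set. By triangularity, an attacker can reach it by moving $z_1$, and the generator then shifts $x_2$.

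**Corollary 5** (Sharp critical budgets). *Fix $m\ge4$. For all $\sigma\in(0,1]$ and $\beta\in[1,\infty]$,*
$$\inf_{P\in\mathcal P(\sigma,\beta)}\varepsilon_*(G^{\rm dif})\asymp\max\{\sigma,\beta^{-1/2}\},\qquad \inf_{P\in\mathcal P(\sigma,\beta)}\varepsilon_*(G^{\rm ot})\asymp\max\{\sqrt\sigma,\beta^{-1/2}\},$$
*with constants depending only on $m$. Both bounds of Theorem 2 are optimal up to absolute constants.*

## 5 Comparison of the Generators

One can also whiten the data by $\Sigma^{-1/2}$, build either generator, and multiply its output by $\Sigma^{1/2}$. Lemma 1 then gives $\mathrm{Lip}(G_2)\le\sigma$. Table 1 compares the attacks.

| Attack | Gaussian data | Worst case in $\mathcal P(\sigma,\beta)$ |
|---|---|---|
| Regular ($\ell_2$) | $\sigma$ | $\sigma$ |
| Generative, diffusion | $1$ | $\max\{\sigma,\beta^{-1/2}\}$ |
| Generative, optimal transport | $1$ | $\max\{\sqrt\sigma,\beta^{-1/2}\}$ |
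| Generative, after whitening | $1$ | $1$ |

Table 1: Order of the critical budget for fixed $m\ge4$. The middle rows are Corollary 5. The other entries follow from (2) and from shifting both Gaussian classes to the origin.

A single distribution separates the three generators. Take $\sigma$ small and $t=c/\sigma$ in Theorem 4. The diffusion attack defeats every classifier with budget $O(\sigma)$. On the same data, $\mathrm{sgn}\langle v,x\rangle$ keeps its error below $e^{-m^2/8}$ up to budget $m\sqrt\sigma/2$ for optimal transport, and up to $m/2$ after whitening. All three generators produce exactly the same distribution, so no measure of sample quality can predict the strength of a generative attack.

## 6 Conclusion

The split of attacks by variance extends to diffusion and optimal transport generators when the curvature $\beta$ is bounded. Without that bound it can fail, even for log-concave data close to Gaussian. Diffusion can lose the whole factor $1/\sigma$ that separates generative from regular attacks, and optimal transport can lose its square root.

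**Future works** Our results concern exact generators and worst-case data, and we have run no experiments. The constants in Theorem 4 grow quickly with $m$ and $1/\delta$, and the dimension $t^6$ is not optimized. Sharp bounds for spectra with many scales remain open.

## A Proof of the Theorems

### A.1 Model Setup

**Proof of Lemma 1.** *Optimal transport.* If $\nabla^2V\succeq\Sigma^{-1}$, the Brenier map from $\gamma$ to $e^{-V}$ has Jacobian at most $\Sigma^{1/2}$ (Chewi and Pooladian (2023)). The same theorem for the inverse map gives the lower bound, since $\nabla^2V$ is bounded. Brenier maps between smooth positive densities on $\mathbb R^d$ are smooth (Cordero-Erausquin and Figalli (2019)).

*Diffusion.* We recall the argument of Kim and Milman. Let $X\sim P$, let $Y=X+\sqrt sN$ with $N\sim\gamma$ independent, and put $H_s=-\nabla^2\log p_s$. Differentiating the convolution in two ways gives
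$$H_s=s^{-1}I-s^{-2}\mathrm{Cov}(X|Y)=\mathbb E[\nabla^2V(X)|Y]-\mathrm{Cov}(\nabla V(X)|Y).$$
By the Brascamp–Lieb inequality, with $\Lambda=\sup\|\nabla^2V\|$,
$$(\Sigma+sI)^{-1}\preceq H_s\preceq\min\{\Lambda,1/s\}I,\qquad (H_s)_{11}\preceq\beta I. \tag{3}$$
Thus (1) has a global flow. It carries $P$ to $p_s$, because its continuity equation is the heat equation.

The difference of two trajectories solves $\dot D_s=\frac12\hat H_sD_s$. Here $\hat H_s$ is the average of $H_s$ on a segment, so it also satisfies (3). Hence, for $s\ge1$,
$$\sqrt{1+s}\,\|D_0\|\le\|D_s\|\le e^{\Lambda/2}\sqrt s\,\|D_0\|.$$

Moreover, $\frac d{ds}(\xi_s/\sqrt s)=-\frac12s^{-3/2}\mathbb E[X|Y=\xi_s]$, whose expected norm is integrable at infinity. So the encoder exists almost everywhere, and by the last display it exists everywhere. It is bi-Lipschitz, hence onto, and it does not decrease distances. It sends $P$ to $\gamma$.

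The claims about translations and Gaussians follow from the definitions. $\square$

The marginal $\bar P$ has a $C^2$ potential with Hessian between $I$ and $\Lambda I$; the lower bound is Prékopa's theorem. The same arguments show that $\bar G$ is well defined and $1$-Lipschitz.

### A.2 Attack Direction Analysis

**Proof of Theorem 2 for diffusion.** The bound $1$ is Lemma 1, so let $\beta<\infty$. Take the trajectories with latent codes $z$ and $z'$, and their difference $D_s$. For a unit vector $u\in\mathbb R^k$, solve
$$\dot w=-\tfrac12\hat H_sw,\qquad w(0)=(0,u).$$
Then $\langle w(s),D_s\rangle$ is constant, and $\sqrt{1+s}\,\|w(s)\|$ is nonincreasing by (3). Since $D_s/\sqrt s\to z-z'$ and $\beta\ge1$,
$$\langle u,G_2(z)-G_2(z')\rangle\le\sqrt2\,\|w(1/\beta)\|\,\|z-z'\|. \tag{4}$$

The matrix $K=\hat H_s-(\Sigma+sI)^{-1}$ is positive semidefinite, with $K_{11}\preceq\beta I$ and $K_{22}\preceq\frac{\sigma^2}{s(\sigma^2+s)}I$. Therefore
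$$\|K_{12}\|\le\frac{\sigma\sqrt\beta}{\sqrt{s(\sigma^2+s)}}.$$
Using $K_{22}\succeq0$ and $\|w_1\|\le1$, we have almost everywhere
$$\frac d{ds}\Big(\sqrt{\sigma^2+s}\,\|w_2\|\Big)\le\tfrac12\sqrt{\sigma^2+s}\,\|K_{12}\|\le\frac{\sigma\sqrt\beta}{2\sqrt s}.$$
So $\|w_2(s)\|\le2\sigma/\sqrt{\sigma^2+s}$ for $s\le1/\beta$. Next, $\frac d{ds}\|w_1\|\le\frac12\|K_{12}\|\|w_2\|$ gives
$$\|w_1(1/\beta)\|\le\sigma^2\sqrt\beta\int_0^\infty\frac{ds}{\sqrt s\,(\sigma^2+s)}=\pi\sigma\sqrt\beta .$$
Thus $\|w(1/\beta)\|\le\sqrt{\pi^2+4}\,\sigma\sqrt\beta$, and (4) finishes the proof. $\square$

**Proof of Theorem 2 for optimal transport.** Let $J=\nabla G^{\rm ot}$. By Lemma 1, $J^2\preceq J\preceq\Sigma^{1/2}$, which gives the bound $\sqrt\sigma$. For $\beta<\infty$, we apply Caffarelli's maximum principle method to a quantity that measures the off-diagonal block. Put $O=\mathrm{diag}(I_q,-I_k)$ and
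$$\omega(z)=\max_{e\ne0}\frac{e^TOJ(z)Oe}{e^TJ(z)e}\ge1,\qquad\bar\omega=\sup_z\omega(z)<\infty.$$
The inequality $OJO\preceq\bar\omega J$, tested on vectors $(e_1,\pm e_2)$ and optimized over their relative lengths, gives
$$\|J_{12}\|^2\le\Big(\frac{\bar\omega-1}{\bar\omega+1}\Big)^2\|J_{11}\|\|J_{22}\|\le\Big(\frac{\bar\omega-1}{\bar\omega+1}\Big)^2\sigma. \tag{5}$$
We may assume $\bar\omega>1$.

*The equation.* Write $J^{ij}$ for the entries of $J^{-1}$. Let $\mathsf L=\sum J^{ij}\partial_{ij}-\nabla V(G)\cdot\nabla$ and $V''=\nabla^2V(G)$. Differentiate the Monge–Ampère equation $\log\det J=V(G)-\|z\|^2/2+\text{const}$ twice. Since $\partial_iJ_{jl}$ is symmetric in all three indices,
$$\mathsf LJ-\sum_{i,j}J^{ij}\,\partial_iJ\,J^{-1}\partial_jJ=JV''J-I. \tag{6}$$

Let $b(z)=\log(1+\|z\|^2)$. Then $\mathsf Lb\le C_P$, because $J^{-1}$ is bounded and the drift grows at most linearly. For $\iota>0$, let $z_*$ maximize $\log\omega-\iota b$. Write $J_*=J(z_*)$ and $\omega_*=\omega(z_*)$. Then $\omega_*\to\bar\omega$ as $\iota\to0$, so we may assume $\omega_*>1$. Choose $e$ with
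$$OJ_*Oe=\omega_*J_*e,\qquad e^TJ_*e=1.$$

*A smooth barrier.* We use the geodesic convexity of $\log\omega$ as a function of $J$ (Corach et al. (1994)). Define the weighted geometric mean
$$J_\tau=J_*^{1/2}\big(J_*^{-1/2}J(z)J_*^{-1/2}\big)^\tau J_*^{1/2},\qquad0\le\tau\le1.$$
This mean is monotone in both arguments (Kubo and Ando (1980)), so $OJ_\tau O\preceq\omega_*^{1-\tau}\omega(z)^\tau J_\tau$. Tested on $e$, this is an equality at $\tau=0$. Differentiating there, with $U(z)=\partial_\tau J_\tau|_{\tau=0}$, gives
$$\ell(z):=\omega_*^{-1}e^TOU(z)Oe-e^TU(z)e\le\log\frac{\omega(z)}{\omega_*}\le\iota\,(b(z)-b(z_*)).$$
Equality holds at $z_*$, so $\mathsf L\ell(z_*)\le C_P\iota$.

With $E=J(z)-J_*$, we have $U=E-\frac12EJ_*^{-1}E+O(\|E\|^3)$. Hence $\mathsf LU(z_*)$ is the left side of (6). Put $f=J_*e$, so that $J_*Oe=\omega_*Of$. Then
$$\mathsf L\ell(z_*)=\omega_*(Of)^TV''Of-f^TV''f+(1-\omega_*^{-1})\|e\|^2. \tag{7}$$

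*The estimate.* Since $J_*^2\preceq J_*$, we have $\omega_*^2\|f\|^2=\|J_*Oe\|^2\le\omega_*$. Let $A^2=f_1^TV''_{11}f_1\le\beta/\omega_*$ and $B^2=f_2^TV''_{22}f_2$, with $A,B\ge0$. The first two terms of (7) sum to at least
$$(\omega_*-1)(A^2+B^2)-2(\omega_*+1)AB\ge-\frac{4\omega_*A^2}{\omega_*-1}\ge-\frac{4\beta}{\omega_*-1}.$$

Also $e^TJ_*Oe=\omega_*e^TOJ_*e$, which forces $e^TJ_*Oe=0$. The vector $(e-Oe)/2=(0,e_2)$ therefore has squared $J_*$-norm $(1+\omega_*)/4$. This gives $\|e\|^2\ge(1+\omega_*)/(4\sigma)$.

Substituting in (7) and letting $\iota\to0$, we obtain $\frac{\bar\omega^2-1}{4\sigma\bar\omega}\le\frac{4\beta}{\bar\omega-1}$. Hence
$$\Big(\frac{\bar\omega-1}{\bar\omega+1}\Big)^2\le\frac{16\beta\sigma\bar\omega}{(\bar\omega+1)^3}\le2\beta\sigma.$$
By (5), $\|\nabla G_2\|^2\le\|J_{12}\|^2+\|J_{22}\|^2\le3\beta\sigma^2$. $\square$

**Proof of Theorem 3.** *Diffusion.* Let $\xi_s$ be the trajectory with code $z$. Let $\bar\xi_s$ be the trajectory of the marginal flow, with densities $\bar p_s$, that has code $z_1$. Set
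$$D_s=\xi_{s,1}-\bar\xi_s,\qquad\mathcal E_s=\nabla_1\log p_s(\xi_s)-\nabla\log\bar p_s(\xi_{s,1}).$$
Since $-\nabla^2\log\bar p_s\succeq I/(1+s)$,
$$\frac d{ds}\|D_s\|\ge\frac{\|D_s\|}{2(1+s)}-\frac{\|\mathcal E_s\|}2.$$
As $D_s/\sqrt{1+s}\to0$, integration gives
$$\|G_1(z)-\bar G(z_1)\|\le\frac12\int_0^\infty\frac{\|\mathcal E_s\|}{\sqrt{1+s}}\,ds. \tag{8}$$

With $X,Y$ as in A.1, $\mathcal E_s$ has the law of $(\mathbb E[X_1|Y]-\mathbb E[X_1|Y_1])/s$. The law of $X_1$ given $Y_1$ is $(1+1/s)$-strongly log-concave. For an $\alpha$-strongly log-concave $\pi$, Talagrand's inequality states that $W_2^2(\nu,\pi)\le\frac2\alpha\mathrm{KL}(\nu\|\pi)$. The distance $W_2$ also bounds the distance between the means. Therefore
$$\mathbb E\|\mathcal E_s\|^2\le\frac{2\,\mathrm I(X_1;Y_2|Y_1)}{s(1+s)}\le\frac{2\,\mathrm I(X_2;Y_2)}{s(1+s)}\le\frac{k\log(1+\sigma^2/s)}{s(1+s)}. \tag{9}$$
Here $\mathrm I$ is mutual information. The last two steps use data processing and the capacity of the Gaussian channel.

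Apply Minkowski's inequality to (8). On $s\le\sigma^2$, the bound $\log(1+\sigma^2/s)\le\sigma/\sqrt s$ gives a contribution of at most $2\sigma\sqrt k$. On $s\ge\sigma^2$, the bound $\log(1+\sigma^2/s)\le\sigma^2/s$ gives at most $\frac12\sigma\sqrt k\log(1+\sigma^{-2})$.

*Optimal transport.* We use a standard stability argument (Gigli (2011)). Write $\bar G=\nabla\varphi$. As $\bar G$ is $1$-Lipschitz,
$$\varphi(z_1)+\varphi^*(x_1)-\langle z_1,x_1\rangle\ge\tfrac12\|x_1-\bar G(z_1)\|^2 .$$
Put $x_1=G_1(z)$, which has the same law as $\bar G(z_1)$. Taking expectations,
$$\tfrac12\mathbb E\|G_1-\bar G\|^2\le\mathbb E\langle z_1,\bar G\rangle-\mathbb E\langle z_1,G_1\rangle.$$
Now couple $\gamma$ and $P$ by setting $x_1=\bar G(z_1)$ and drawing $x_2$ from its conditional law, independently of $z_2$. This coupling has $\mathbb E\langle z,x\rangle=\mathbb E\langle z_1,\bar G\rangle$. By the optimality of $G$, the right side above is at most $\mathbb E\langle z_2,G_2\rangle\le k\sigma$. $\square$

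### A.3 Robust Risk Analysis

From now on $k=1$ and $u=x_2/\sigma$. Let $T_r$ be the Gaussian noise operator on the first block:
$$T_rf(x_1,u)=\mathbb Ef\big(rx_1+\sqrt{1-r^2}\,\zeta,\ u\big),\qquad\zeta\sim\gamma.$$
All $L^p$ norms are with respect to $\gamma$. Theorem 4 needs two lemmas.

**Lemma 6** (A noise-sensitive convex function). *Let $0<\eta\le e^{-4}/2$, $M\ge1$ and $\theta>0$. Let $F_1,F_2$ be $C^1$ functions of $(a,u)\in\mathbb R^2$ with $|\partial_aF_j|\le1$. There is $R\ge1$ such that, for all $t\ge R$ and $q=\lceil Rt^6\rceil$, some smooth, even, convex function $a$ on $\mathbb R^q$ satisfies:*

1. *$\|\nabla a\|\le t$ and $\nabla^2a\preceq2t^2I$.*
2. *$\gamma(a\le1)\ge1-\eta$ and $\gamma(2M\le a\le2M+2)\ge\kappa_0:=\eta e^{-2M-2}/16$.*
3. *For $f_j(x_1,u)=F_j(a(x_1),u)$ and $j=1,2$,*
$$\int_0^{1-R/t^2}\|T_r\nabla_1f_j\|_2\,dr\le\theta/t .$$

**Proof.** Let $\phi$ be the standard normal density. Put $\alpha=4\phi(t)/t$ and $N=\lfloor\eta/\alpha\rfloor$. For $R$ large,
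$$t\ge2M+1,\qquad\alpha\le e^{-t^2/2},\qquad N\le e^{t^2},\qquad\eta/2\le N\alpha\le\eta.$$
Draw independent uniform unit vectors $g_1,\dots,g_N\in\mathbb R^q$, and define
$$a(x)=\tfrac12\log\Big(1+2e^{-2t^2}\sum_i\cosh(2t\langle g_i,x\rangle)\Big).$$
This is a log-sum-exp function, so it is convex and satisfies property 1.

Let $w(s)=\min\{1,e^{2t(|s|-t)}\}$. Then $\nabla a=t\sum_ic_i(x)g_i$, where $\sum_i|c_i|\le1$ and $|c_i(x)|\le w(\langle g_i,x\rangle)$. For a standard normal $\zeta$,
$$\mathbb Ew(\zeta)\le\frac{2\phi(t)}t+2\int_0^te^{-2ts}\phi(t-s)\,ds\le\alpha.$$

*Property 3.* Fix $F\in\{F_1,F_2\}$ and the corresponding $f$. Let $x,x'$ be standard Gaussian vectors with correlation $r^2$. Then
$$\|T_r\nabla_1f\|_2^2=t^2\,\mathbb E\Big[\partial_aF(a(x),u)\,\partial_aF(a(x'),u)\sum_{i,j}c_i(x)c_j(x')\langle g_i,g_j\rangle\Big].$$
Gaussian hypercontractivity states that $\mathbb E\,w(\zeta)w(\zeta')\le\|w\|_{1+\varrho}^2$ at correlation $\varrho\ge0$. Since $0\le w\le1$, the terms with $i=j$ contribute at most
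$$t^2N\alpha^{2/(1+r^2)}\le t^2\alpha^{(1-r^2)/(1+r^2)}\le t^2e^{-t^2(1-r)/2}.$$

For the terms with $i\ne j$, we average over the $g_i$. Let $\Pi$ project onto the span of $x$ and $x'$. Condition on $x,x',u$ and all $\Pi g_i$. This fixes every factor except $\langle g_i,g_j\rangle$. The vectors $g_i-\Pi g_i$ remain independent and centered, so that factor has conditional mean $\langle\Pi g_i,\Pi g_j\rangle$.

For any unit vector $e$, we have the spherical tail bound $\mathbb P(|\langle g_i,e\rangle|>s)\le2e^{-qs^2/2}$. It gives $\mathbb E\max_i\|\Pi g_i\|^2\le C_0^2t^2/q$, with $C_0$ absolute. Combining the two parts,
$$\mathbb E_g\|T_r\nabla_1f\|_2\le te^{-t^2(1-r)/4}+C_0t^2/\sqrt q .$$
The integral in property 3 thus has mean at most $(4e^{-R/4}+C_0R^{-1/2})/t$. For $R$ large, Markov's inequality gives property 3 with probability at least $3/4$.

The same tail bound gives $|\langle g_i,g_j\rangle|\le t^{-2}$ for all $i\ne j$, except with probability $2N^2e^{-Rt^2/2}\le1/4$. We fix vectors with both properties.

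*Property 2.* Write $s_i=\langle g_i,x\rangle$. With probability at least $1-\eta$, we have $\sum_iw(s_i)<1$. In that case $a\le\frac12\log3<1$.

For the second claim, let $E_i$ be the event that
$$t(s_i-t)\in[2M,2M+1]\quad\text{and}\quad\sum_{j\ne i}w(s_j)<1 .$$
These events are disjoint, since $w(s_i)=1$ on $E_i$. On each of them, $e^{4M}\le e^{2a}\le e^{4M+2}+4\le e^{4M+4}$.

The first condition has probability at least $t^{-1}\phi(t+(2M+1)/t)\ge e^{-2M-2}\alpha/4$. Given such an $s_i\le2t$, each other $|s_j|$ is stochastically dominated by $2/t+|\zeta|$. Hence the sum in the second condition has conditional mean at most $Ne^4\alpha\le1/2$. It follows that $\sum_i\gamma(E_i)\ge N\alpha e^{-2M-2}/8\ge\kappa_0$. $\square$

The second lemma turns noise sensitivity into small displacement. For our distribution it also removes the logarithm from Theorem 3.

**Lemma 7** (Displacement bounds).

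1. *If $f$ is a bounded Lipschitz probability density with respect to $\gamma$ on $\mathbb R^q$, then $W_2(f\gamma,\gamma)\le2\int_0^1\|T_r\nabla f\|_2\,dr$.*
2. *Consider a translate of a member of $\mathcal P(\sigma,\infty)$ under which $(x_1,u)$ has law $\rho\gamma$, with $\rho$ bounded and Lipschitz. Put $n(r)=\|T_r\nabla_1\rho\|_2$. Both generators satisfy $\mathbb E\|\bar G(z_1)-z_1\|\le2\int_0^1n(r)\,dr$. Moreover,*
$$\mathbb E\|G_1^{\rm dif}(z)-\bar G^{\rm dif}(z_1)\|\le\int_0^1\min\Big\{2n(r),\frac\sigma{1-r}\Big\}\,dr .$$

**Proof.** Peyre (2018) shows that
$$W_2(f\gamma,\gamma)\le2\sup\{\mathrm{Cov}_\gamma(f,h):\|\nabla h\|_2\le1\}.$$
The Gaussian covariance identity $\mathrm{Cov}_\gamma(f,h)=\int_0^1\mathbb E\langle T_r\nabla f,\nabla h\rangle\,dr$ now gives part 1.

Let $\bar\rho=\int\rho\,d\gamma(u)$. By Jensen's inequality, $\|T_r\nabla\bar\rho\|_2\le n(r)$. Part 1 then gives the claim for $\bar G^{\rm ot}$.

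For diffusion, put $r=(1+s)^{-1/2}$, so that $|dr|=\frac12r^3ds$. The path $\zeta_s=r\bar\xi_s$ runs from $\bar G(z_1)$ to $z_1$. It has law $(T_r\bar\rho)\gamma$ and solves
$$\dot\zeta_s=-\tfrac12r^2\,\nabla\log T_r\bar\rho\,(\zeta_s).$$
Since $\nabla T_r=rT_r\nabla$, we get $\mathbb E\|\dot\zeta_s\|=\frac12r^3\|T_r\nabla\bar\rho\|_1\le\frac12r^3n(r)$. Integrating proves the claim for $\bar G^{\rm dif}$.

Finally, let $\rho_s$ be the density of $(\Sigma+sI)^{-1/2}\xi_s$ with respect to $\gamma$. It is $T_r\rho$ followed by a noise operator in $u$. At the rescaled point,
$$\mathcal E_s=r\,(\nabla_1\log\rho_s-\nabla\log T_r\bar\rho).$$
As above, this gives $\mathbb E\|\mathcal E_s\|\le2r^2n(r)$. By (9), also $\mathbb E\|\mathcal E_s\|\le\sigma r/s\le\sigma r^2/(1-r)$. The expectation of the right side of (8) is $\int_0^1r^{-2}\,\mathbb E\|\mathcal E_s\|\,dr$, which proves the last bound. $\square$

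**Proof of Theorem 4.**

*Step 1: constants.* Define
$$\psi(a,u)=(1+e^{a+u-M})^{-m},\qquad\bar\psi(a)=\int\psi(a,u)\,d\gamma(u),\qquad\pi_a=\frac{\psi(a,\cdot)}{\bar\psi(a)}\,\gamma .$$
The density of $\pi_a$ with respect to $\mathcal N(-m,1)$ is proportional to $(1+e^{M-a-u})^{-m}$. For $a\ge2M-1$, this lies between $(1+e^{1-M-u})^{-m}$ and $1$. By dominated convergence, we can fix $M$ large and $\eta$ small so that
$$\eta+1-\bar\psi(1)\le\frac{\delta^2}{200},\qquad\mathrm{TV}(\pi_a,\mathcal N(-m,1))\le\frac\delta{10}\quad\text{for all }a\ge2M-1. \tag{10}$$

Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2$. It equals $1$ on $[2M,2M+2]$ and vanishes outside $[2M-1,2M+3]$. Let $\Gamma$ bound both $\chi/(\kappa_0\bar\psi)$ and the absolute value of its derivative.

Apply Lemma 6 with $F_1=\psi/m$, $F_2=\chi/2$ and $\theta=\delta/(40m\Gamma)$. This gives $R$ and the function $a$. All constants so far depend only on $m$ and $\delta$.

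*Step 2: the data.* Let $Z=\mathbb E_\gamma\psi(a(x_1),u)$ and $\rho=\psi(a(x_1),u)/Z$. By property 2 and (10), $Z\ge1-\delta^2/200$. Since $\psi\le1$,
$$\|\rho-1\|_2^2\le Z^{-1}-1\le(\delta/10)^2 .$$
Let $P^0$ be the law of $(x_1,\sigma u)$ under $\rho\gamma$. As $a$ is even, its mean is $\sigma\bar uv$ with $|\bar u|\le\delta/10$. Let $P$ be the centered version of $P^0$.

The function $-\log\psi(a(x_1),u)$ is smooth and convex, with bounded Hessian. Its Hessian in $x_1$ is at most $3mt^2I$. So $P\in\mathcal P(\sigma,1+3mt^2)$.

The bounds on $\|\rho-1\|_2$ and $\bar u$ give the total variation claim. By the Cauchy–Schwarz inequality, every unit linear functional of $(x_1,u)$ has variance at least $1-\sqrt2\delta/10-(\delta/10)^2\ge1-\delta$. This gives the covariance claim.

Below, $G$ is the chosen generator of $P^0$. The generator of $P$ is $G-\sigma\bar uv$.

*Step 3: the attack.* Let $Q$ be the probability measure on $\mathbb R^q$ proportional to $\chi(a)\gamma$. Its normalizing constant $\kappa$ is at least $\kappa_0$. The density
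$$h=\frac{dQ}{d\bar P}=\frac{Z\,\chi(a)}{\kappa\,\bar\psi(a)}$$
satisfies $h\le\Gamma$ and $\mathrm{Lip}(h)\le\Gamma t$. Define the latent distribution $\nu=(h\circ\bar G)\gamma$, which $\bar G$ sends to $Q$.

Properties 1 and 3 give $\int_0^1\|T_r\nabla_1f_j\|_2\,dr\le(\theta+R)/t$ for $j=1,2$. By Lemma 7,
$$W_1(\nu,\gamma)\le\Gamma\,\mathbb E\|\bar G(z_1)-z_1\|+W_2(Q,\gamma)\le C_1/t,$$
where $C_1$ depends only on $m$ and $\delta$.

Couple $z_1\sim\gamma$ and $\tilde z_1\sim\nu$ optimally, independently of $z_2$ and $y$. The attack replaces $z_1$ by $\tilde z_1$. By Markov's inequality, it exceeds the budget $\varepsilon=5C_1/(\delta t)$ with probability at most $\delta/5$.

*Step 4: triangularity.* We claim that, for $c$ small enough,
$$\Gamma t\,\mathbb E\|G_1(z)-\bar G(z_1)\|\le\delta/5. \tag{11}$$
For optimal transport, Theorem 3 bounds the left side by $\Gamma t\sqrt{2\sigma}\le\sqrt2\,\Gamma c$.

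For diffusion, we have $n(r)\le2mt$ and $\int_0^{1-R/t^2}n(r)\,dr\le2m\theta/t$. In Lemma 7, bound the minimum by $2n(r)$ on this interval, and by the geometric mean of its two terms on the rest. This gives
$$t\,\mathbb E\|G_1-\bar G\|\le4m\theta+t\int_{1-R/t^2}^1\sqrt{\frac{4mt\sigma}{1-r}}\,dr\le\frac\delta{10\Gamma}+4\sqrt{mRc}.$$
So (11) holds in both cases.

*Step 5: the attacked classes nearly coincide.* For a Borel set $A$,
$$\mathbb P(G(\tilde z_1,z_2)\in A)=\mathbb E\big[1_A(G(z))\,h(\bar G(z_1))\big].$$
By (11), this is within $\delta/5$ of $\mathbb E[1_A(G(z))\,h(G_1(z))]=\int_Ah(x_1)\,dP^0$.

Under $hP^0$, the first block has law $Q$, and $u$ has conditional law $\pi_{a(x_1)}$. By (10), $hP^0$ is within $\delta/10$ of $Q\otimes\mathcal N(-m\sigma,\sigma^2)$ in total variation. Now add $\mu-\sigma\bar uv$. The attacked class $y=1$ is then within $2\delta/5$ of
$$Q\otimes\mathcal N(0,\sigma^2).$$

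This law is invariant under $x\mapsto-x$, because $a$ is even. So the attacked class $y=-1$ is within $2\delta/5$ of the same law. Every classifier therefore errs on the attacked point with probability at least $1/2-2\delta/5$. Removing the event that the budget is exceeded leaves at least $1/2-\delta$. $\square$

**Proof of Corollary 5.** Suppose that $\varepsilon\,\mathrm{Lip}(G_2)\le m\sigma/2$. The classifier $\mathrm{sgn}\langle v,x\rangle$ can then be fooled only if $\langle v,G(z)\rangle\le-m\sigma/2$. By (2), this has probability at most $e^{-m^2/8}<1/4$. Hence
$$\varepsilon_*(G)\ge\frac{m\sigma}{2\,\mathrm{Lip}(G_2)}, \tag{12}$$
and Theorem 2 gives the lower bounds.

For the upper bounds, take $c,C$ from Theorem 4 with $\delta=1/4$. Set $t=\min\{c/\sigma,\sqrt{\beta/C}\}$ for diffusion and $t=\min\{c/\sqrt\sigma,\sqrt{\beta/C}\}$ for optimal transport. If $t\ge C$, Theorem 4 gives $\varepsilon_*\le C/t$. Otherwise take $P=\mathcal N(0,\Sigma)$. A latent shift of length $m$ makes its two classes equal, so $\varepsilon_*\le m\le mC/t$.

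Finally, these upper bounds with $m=4$, combined with (12), show that Theorem 2 is optimal up to absolute constants. $\square$
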